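# Dimension lower bounds for Grassmannian kernel approximation with arbitrary feature maps

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many features are needed to approximate the projection kernel uniformly over the $k$-dimensional subspaces of $\mathbb R^n$. For $k\le n/2$, the normalised kernel and a small error $\delta$, the answer is $\min\{n^2,\delta^{-2}nk\}$ up to absolute constants. The lower bound holds for every feature map, with no assumption of linearity, continuity or randomness. It also gives the optimal dimension of near-isometric embeddings of the Grassmannian, and an explicit set of integer matrices on which the Johnson–Lindenstrauss bound is sharp for non-linear maps. For the binary and periodic kernels of Delogne and Jacques, we prove a lower bound of order $\delta^{-2}nk/\log^6(1/\delta)$, provided that $n\ge3k$, $\delta\ge(nk)^{-1/2}$ and the frequency is at least $k^{-1/2}$. In this range, no construction can improve on the dimension of their bounded rank-one projections by more than logarithmic factors. The proofs test the features on correlated Gaussian inputs and combine the non-commutative Khintchine and Grothendieck inequalities.

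## 1 Introduction

A feature map replaces each evaluation of a kernel by an inner product in $\mathbb R^m$ (Rahimi & Recht, 2007). Its dimension $m$ determines the cost of storing the data and of training a linear model on them.

Delogne & Jacques (2026) study such maps when the data are $k$-dimensional subspaces of $\mathbb R^n$. They show that dense Gaussian projections approximate the projection kernel within $\delta$, over all pairs of subspaces, with about $\delta^{-2}k^3n$ features. They then apply a sign or a complex exponential to rank-one projections. This defines two other kernels, for which about $\delta^{-2}nk$ features suffice.

The factor $nk$ is the order of the dimension of the Grassmannian. The factor $\delta^{-2}$ comes from averaging independent samples, and one might hope to reduce it with a well-designed non-linear map. The usual lower bounds leave room for this. Volume arguments give only order $nk$. Alon's rank bound, applied to random nearly orthogonal subspaces, gives order $nk/(\delta\log(1/\delta))$ for the normalised projection kernel.

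**Main contributions.** We show that the factor $\delta^{-2}$ is forced by the kernels themselves. Identify a subspace with its orthogonal projector. Our main result, Thm. 6, states that any map $\psi$ into $\mathbb R^m$ with
$$
\big|\langle\psi(P),\psi(Q)\rangle-\tfrac1k\operatorname{tr}(PQ)\big|\le\delta\quad\text{for all }P,Q
$$
must have
$$
m\ge c\min\{n^2,\ \delta^{-2}nk\}.
$$
Gaussian projections or the identity attain this bound. In particular, for the unnormalised kernel the cubic dependence on $k$ cannot be removed until $m$ reaches the order of the trivial value $n^2$.

The same argument determines the dimension needed to embed the Grassmannian with distortion $1+\epsilon$ (Cor. 7). It also shows that the rank-one matrices $uv^\top$, with $u,v\in\mathbb Z^p$ of length at most $2\sqrt p$, attain the Johnson–Lindenstrauss bound (Cor. 8). To our knowledge, sets with this property were previously obtained only by existence arguments.

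Thm. 9 treats the binary and periodic kernels, with a loss of $\log^6(1/\delta)$. It also covers, for all three kernels and with a loss of $\log^6(n/\delta)$, schemes that encode the two arguments by different maps.

Sec. 2 collects the tools. Sec. 3 gives a rank bound for linear features that pass three Gaussian tests. Secs. 4 and 5 reduce arbitrary features to that case. Sec. 6 compares upper and lower bounds, and Sec. 7 discusses earlier work. Two longer proofs are in the appendices.

**Notations and conventions.** The symbols $C,c>0$ denote absolute constants that may change between occurrences, and $c_0>0$ is a sufficiently small absolute constant. We write $\asymp$ for equality up to absolute factors. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. A *contraction* is a real matrix of operator norm at most one. For a random element of a Hilbert space, $\|f\|_2^2=\mathbb E\|f\|^2$. A *standard Gaussian* vector or matrix has i.i.d. $\mathcal N(0,1)$ entries.

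## 2 Background and preliminaries

### 2.1 Grassmannian kernels and feature dimensions

Let $\mathbb G(k,n)$ be the set of rank-$k$ orthogonal projectors of $\mathbb R^n$, with $1\le k\le n/2$. Let $a,b\in\mathbb R^n$ be independent standard Gaussian vectors. The normalised projection kernel, the binary kernel and the periodic kernel of frequency $\omega>0$ are
$$
\bar\kappa^{\rm p}(P,Q)=\tfrac1k\langle P,Q\rangle,\qquad
\kappa^\pm(P,Q)=\mathbb E\operatorname{sign}(a^\top Pb)\operatorname{sign}(a^\top Qb),\qquad
\kappa^\circ(P,Q)=\mathbb E\,e^{\mathrm i\omega a^\top(P-Q)b}.
$$
Each is invariant under $\mathsf O(n)$ and equals $\langle\Phi(P),\Phi(Q)\rangle$ for a continuous map $\Phi$ into the unit sphere of a real Hilbert space. For the first, $\Phi(P)=P/\sqrt k$. For the others, $\Phi(P)$ is the square-integrable function $(a,b)\mapsto g(a^\top Pb)$, where $g=\operatorname{sign}$ or $g=e^{\mathrm i\omega\,\cdot}$.

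Let $m_2(\kappa,\delta)$ be the least $m$ for which there are maps $\psi,\psi':\mathbb G(k,n)\to\mathbb R^m$ with
$$
|\langle\psi(P),\psi'(Q)\rangle-\kappa(P,Q)|\le\delta\quad\text{for all }P,Q\in\mathbb G(k,n).\tag{1}
$$
Let $m_1(\kappa,\delta)$ be the same minimum under the constraint $\psi'=\psi$, which is the usual setting. Complex features are covered by doubling $m$. A lower bound on these quantities applies to every random construction that succeeds with positive probability.

### 2.2 Hermite expansions and Gaussian couplings

Fix integers $1\le r\le p$. Let $X=(X_1,X_2)$ be a pair of independent standard Gaussian $p\times r$ matrices, and put
$$
\phi(X)=\frac{X_1X_2^\top}{p\sqrt r},\qquad\text{so that }\|\phi\|_2=1.
$$
A square-integrable Hilbert-valued function of $X$ has an orthogonal expansion $f=\sum_{\ell,\ell'\ge0}f_{\ell\ell'}$, where $f_{\ell\ell'}$ has Hermite degree $\ell$ in $X_1$ and $\ell'$ in $X_2$.

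The component $f_{11}$ is bilinear. Suppose that $r=1$, or that $f(X_1R,X_2R)=f(X)$ for every $R\in\mathsf O(r)$. Invariant bilinear forms on $\mathbb R^r$ are multiples of the inner product, so in both cases
$$
f_{11}(X)=A_f\,\phi(X)\quad\text{for a linear map }A_f\text{ on }\mathbb R^{p\times p}.\tag{2}
$$

A *coupling* is a joint law of $X$ and a copy $Y=(Y_1,Y_2)$. We use three families.

- **Parallel.** Given $p\times p$ contractions $O_1,O_2$, set $Y_\iota=O_\iota^\top X_\iota+(I-O_\iota^\top O_\iota)^{1/2}G_\iota$ for $\iota=1,2$, with fresh independent standard Gaussian matrices $G_1,G_2$.
- **Crossed.** Do the same, then exchange $Y_1$ and $Y_2$.
- **Adaptive.** Draw $X_1,X_2,Y_2$ independently and set $\operatorname{vec}Y_1=O^\top\operatorname{vec}X_1$, where $O\in\mathsf O(pr)$ is a Borel function of $(X_2,Y_2)$.

The first two families are jointly Gaussian, so components of different total degrees are uncorrelated. In an adaptive coupling, components of different degrees in the first matrix are uncorrelated, as one sees by conditioning on $(X_2,Y_2)$.

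### 2.3 Two non-commutative inequalities

A tensor $T=(T_{sitj})$ becomes a matrix once its indices are split into row and column indices. We indicate this *flattening* by a subscript. For example, $\|T\|_{*,\,si|tj}$ is the nuclear norm of the matrix with rows $(s,i)$ and columns $(t,j)$.

**Theorem 1** (Khintchine inequality for double series; Haagerup & Pisier, 1993, Thm. 3.6). *Let $T$ be a real tensor and let $\xi,\xi'$ be independent standard Gaussian vectors. There is a decomposition $T=T^1+T^2+T^3+T^4$ with*
$$
\|T^1\|_{*,\,s|itj}+\|T^2\|_{*,\,sij|t}+\|T^3\|_{*,\,si|tj}+\|T^4\|_{*,\,sj|it}\le C\,\mathbb E\Big\|\Big(\sum_{i,j}T_{sitj}\,\xi_i\xi'_j\Big)_{s,t}\Big\|_*.
$$

The cited theorem uses variables uniform on the unit circle. Jensen's inequality replaces them by complex Gaussians. Splitting these into real and imaginary parts, and taking real parts of the $T^\iota$, gives the form above.

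**Theorem 2** (Grothendieck inequality; Pisier, 1978; Haagerup, 1985). *Let $u$ be a bilinear form on real $p\times p$ matrices with $|u(A,B)|\le\|A\|\|B\|$. There are positive-semidefinite real matrices $\rho_1,\dots,\rho_4$ of trace one such that, for all $A,B$,*
$$
|u(A,B)|\le C\big(\operatorname{tr}\rho_1A^\top A+\operatorname{tr}\rho_2AA^\top\big)^{1/2}\big(\operatorname{tr}\rho_3B^\top B+\operatorname{tr}\rho_4BB^\top\big)^{1/2}.
$$

This follows from the complex statement by complexifying $u$, which multiplies its norm by at most four, and taking real parts of the states.

## 3 Linear features under Gaussian tests

We identify an operator $E$ on $\mathbb R^{p\times p}$ with the tensor defined by $\langle M,EM'\rangle=\sum E_{sitj}M_{si}M'_{tj}$. It will represent the difference between an approximate and an exact Gram operator. Define the $pr\times pr$ matrix $B_E=B_E(X_2,Y_2)$ by
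$$
\langle\phi(X),E\phi(Y)\rangle=(\operatorname{vec}X_1)^\top B_E\operatorname{vec}Y_1.
$$

**Definition 3** (Small error). The operator $E$ is *$\eta$-small* if $|\mathbb E\langle\phi(X),E\phi(Y)\rangle|\le\eta$ for every parallel, crossed and adaptive coupling.

Computing these expectations, $E$ is $\eta$-small exactly when, for all contractions $O,O'$,
$$
\Big|\sum E_{sitj}O_{st}O'_{ij}\Big|\le\eta p^2,\tag{3}
$$
$$
\Big|\sum E_{sitj}O_{sj}O'_{it}\Big|\le\eta p^2,\tag{4}
$$
and, for independent $X_2,Y_2$,
$$
\mathbb E\|B_E\|_*\le\eta.\tag{5}
$$
For (5), an adaptive coupling gives the value $\mathbb E\langle B_E,O\rangle$, which is largest when $O$ is a polar factor of $B_E$.

These conditions are averages over Gaussian inputs. This matters because the bilinear part of a non-linear feature map is controlled only on average. They are still strong enough to force a large rank.

**Proposition 4** (Rank under a small error). *Let $K$ be a positive-semidefinite operator on $\mathbb R^{p\times p}$ with at least $p^2/2$ eigenvalues greater than or equal to one. If $E$ is $\eta$-small and $0<\eta\le c_0$, then*
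$$
\operatorname{rank}(K+E)\ge c\min\{p^2,\ \eta^{-2}pr\}.
$$

The proof is in App. A. Using (5), Thm. 1 splits $E$ into four tensors. Three of them cannot reduce the rank by much. The fourth has a small nuclear norm in the flattening $sj|it$, and (4) together with Thm. 2 supplies the dual operator-norm bound in that same flattening.

## 4 Arbitrary features for the projection kernel

### 4.1 From non-linear to linear features

**Proposition 5** (Features of low-rank matrices). *Let $\mathcal S\subset\mathbb R^{p\times p}$ be a finite set such that $\operatorname{conv}(\pm\mathcal S)$ contains every contraction of rank at most $r$. Let $0<\delta\le c_0$, and suppose that $\Psi:\mathcal S\to\mathbb R^m$ satisfies*
$$
\big|\langle\Psi(S),\Psi(S')\rangle-\tfrac1r\langle S,S'\rangle\big|\le\delta\quad\text{for all }S,S'\in\mathcal S.
$$
*Then $m\ge c\min\{p^2,\delta^{-2}pr\}$.*

*Proof.* Every matrix $M$ of rank at most $r$ can be written as $\sum_S\lambda_SS$ with $\|\lambda\|_1\le\|M\|$. Let $\lambda(M)$ be the unique such vector of least Euclidean norm. This choice is odd in $M$ and semi-algebraic, hence Borel. Define
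$$
f(X)=\sum_{S\in\mathcal S}\lambda_S(X_1X_2^\top/p)\,\Psi(S).
$$
With $w(X)=\|X_1\|\|X_2\|/p$, bilinearity gives
$$
|\langle f(X),f(Y)\rangle-\langle\phi(X),\phi(Y)\rangle|\le\delta\,w(X)w(Y).
$$
Since $\mathbb E\|X_1\|^2\le Cp$, we have $\|w\|_2\le C$. Therefore, for every coupling,
$$
\mathbb E\,|\langle f(X),f(Y)\rangle-\langle\phi(X),\phi(Y)\rangle|\le C\delta.\tag{6}
$$
By (2), we can write $f=A\phi+h$ with $A\phi=f_{11}$. Put $E=A^\top A-I$. As $\operatorname{rank}(I+E)\le m$, it remains to show that $E$ is small.

*(a) Bound on $h$.* The function $f$ is odd in each of $X_1$ and $X_2$, so all components of $h$ have total degree at least four. Apply (6) to the parallel couplings with $O_1=O_2=I$ and with $O_1=O_2=I/2$. This gives
$$
\|f_{11}\|_2^2+\|h\|_2^2\le1+C\delta,\qquad\tfrac14\|f_{11}\|_2^2+\tfrac1{16}\|h\|_2^2\ge\tfrac14-C\delta.
$$
Hence $\|h\|_2^2\le C\delta$.

*(b) Parallel and crossed couplings.* The mixed terms between $f_{11}$ and $h$ have zero expectation. Thus (6) yields
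$$
|\mathbb E\langle\phi(X),E\phi(Y)\rangle|\le C\delta+\|h\|_2^2\le C\delta.
$$

*(c) Adaptive couplings.* Separate the part of $f$ that is linear in $X_1$:
$$
f(X)=F(X_2)\operatorname{vec}X_1+z(X),\qquad F=F_1+H.
$$
Here $F$ takes values in $\mathbb R^{m\times pr}$, $F_1$ is its component of degree one, and $z$ collects the degrees at least three in $X_1$. By orthogonality,
$$
\mathbb E\|H\|_F^2+\|z\|_2^2=\|h\|_2^2\le C\delta.
$$
Let $\Delta=F(X_2)^\top F(Y_2)-B_I$. In an adaptive coupling, (6) gives $|\mathbb E\langle\Delta,O\rangle|\le C\delta+\|z\|_2^2$. Choosing $O$ to be a polar factor of $\Delta$, we obtain $\mathbb E\|\Delta\|_*\le C\delta$.

Up to the ordering of coordinates, $B_I=(p^2r)^{-1}I_p\otimes X_2^\top Y_2$. Since
$$
\mathbb E\|X_2^\top Y_2\|_*\le\sqrt r\,\big(\mathbb E\|X_2^\top Y_2\|_F^2\big)^{1/2}=r\sqrt{pr},
$$
it follows that
$$
\theta:=\mathbb E\|F(X_2)^\top F(Y_2)\|_*\le C\delta+\sqrt{r/p}.
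$$

Now fix any $H_0\in\mathbb R^{m\times pr}$, and let $R(X_2)$ be an orthogonal polar factor of $F(X_2)^\top H_0$. By independence of $X_2$ and $Y_2$,
$$
\|\mathbb E\,FR\|_F^2=\mathbb E\operatorname{tr}\big(R(X_2)^\top F(X_2)^\top F(Y_2)R(Y_2)\big)\le\theta.
$$
Consequently,
$$
\mathbb E\|F(X_2)^\top H_0\|_*=\langle\mathbb E\,FR,H_0\rangle\le\sqrt\theta\,\|H_0\|_F.\tag{7}
$$
Finally, $B_E=F_1(X_2)^\top F_1(Y_2)-B_I$, which expands as
$$
B_E=\Delta-F(X_2)^\top H(Y_2)-H(X_2)^\top F(Y_2)+H(X_2)^\top H(Y_2).
$$
We apply (7) conditionally to the two middle terms. The last term has expected nuclear norm at most $\mathbb E\|H\|_F^2$. Thus $\mathbb E\|B_E\|_*\le C\delta+C\sqrt{\theta\delta}$.

*Final bound.* The operator $E$ is $\eta$-small with $\eta^2=C\delta(\delta+\sqrt{r/p})$. We have $\eta^2\le C\delta$, so Prop. 4 applies with $K=I$ when $\delta$ is small enough. We also have $\eta^2\le C\max\{\delta^2,r/p\}$, which gives the stated bound. ∎

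### 4.2 The optimal number of features

**Theorem 6** (Feature dimension of the projection kernel). *For $1\le k\le n/2$ and $0<\delta\le c_0$,*
$$
m_1(\bar\kappa^{\rm p},\delta)\asymp\min\{n^2,\ \delta^{-2}nk\}.
$$

*Proof.* The upper bound is known. The map $P\mapsto P/\sqrt k$ is exact. Moreover, the $n\times n$ matrices of rank at most $2k$ and unit Frobenius norm have Gaussian width at most $2\sqrt{2kn}$. By the matrix deviation inequality (Vershynin, 2018, Thm. 9.1.1), some linear map into dimension $C\delta^{-2}nk$ preserves all their squared norms within $\delta$. Polarisation then gives (1).

For the lower bound, let $\psi$ satisfy (1) with $\psi'=\psi$. Take $p=\lfloor n/2\rfloor$ and $r=k$, and work in the first $2p$ coordinates. Let $\mathcal V$ be the set of matrices $M=V_1V_2^\top$, where $V_1,V_2\in\mathbb R^{p\times k}$ have orthonormal columns. For each $M$, fix such a factorisation and let $P_\pm$ be the projector onto the range of $\binom{V_1}{\pm V_2}$. Then
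$$
P_+-P_-=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}.
$$
Hence $\Psi(M)=(\psi(P_+)-\psi(P_-))/\sqrt2$ satisfies
$$
\big|\langle\Psi(M),\Psi(M')\rangle-\tfrac1k\langle M,M'\rangle\big|\le2\delta\quad\text{for all }M,M'\in\mathcal V.\tag{8}
$$

By the singular value decomposition, $\operatorname{conv}\mathcal V$ contains all contractions of rank at most $k$. In particular, it has the origin in its interior. A sufficiently fine finite net $\mathcal V_0\subset\mathcal V$ therefore satisfies $\operatorname{conv}\mathcal V\subset\operatorname{conv}(2\mathcal V_0)$. Apply Prop. 5 to $\mathcal S=2\mathcal V_0$ and the map $2M\mapsto2\Psi(M)$, whose error is at most $8\delta$. ∎

Replacing $\delta$ by $\delta/k$ shows that error $\delta$ on the unnormalised kernel $\langle P,Q\rangle$ requires, and is achieved with, order $\min\{n^2,\delta^{-2}k^3n\}$ features.

### 4.3 Consequences for dimension reduction

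Call a map an *$\epsilon$-embedding* if it multiplies every squared Euclidean distance by a factor in $[1-\epsilon,1+\epsilon]$. Sets of matrices carry the Frobenius distance.

**Corollary 7** (Embedding the Grassmannian). *For $k\le n/2$ and $0<\epsilon\le c_0$, the least dimension of an $\epsilon$-embedding of $\mathbb G(k,n)$ is of order $\min\{n^2,\epsilon^{-2}nk\}$.*

*Proof.* The linear maps above give the upper bound. Conversely, given an $\epsilon$-embedding $f$, put $\Psi(M)=(f(P_+)-f(P_-))/\sqrt{2k}$. Squared distances in $\mathbb G(k,n)$ are at most $2k$, and
$$
2\langle x-x',y-y'\rangle=\|x-y'\|^2+\|x'-y\|^2-\|x-y\|^2-\|x'-y'\|^2.
$$
So (8) holds with $\delta=\epsilon$, and we conclude as before. ∎

**Corollary 8** (An explicit extremal set). *Let*
$$
\mathcal X_p=\{uv^\top:\ u,v\in\mathbb Z^p,\ \|u\|,\|v\|\le2\sqrt p\},\qquad N=|\mathcal X_p|.
$$
*For every $0<\epsilon\le c_0$, the least dimension of an $\epsilon$-embedding of $\mathcal X_p$ is of order $\min\{p^2,\epsilon^{-2}\log N\}$.*

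*Proof.* The admissible vectors include $\{0,1\}^p$. The unit cubes centred at them have disjoint interiors and lie in a ball of radius $\frac52\sqrt p$. Thus $\log N\asymp p$. The upper bound follows from the identity map and the lemma of Johnson & Lindenstrauss (1984).

Every vector of length at most $\sqrt p$ lies in a lattice cube whose vertices have length at most $2\sqrt p$. Hence the convex hull of $\mathcal S=\mathcal X_p/p$ contains all contractions of rank at most one. The set $\mathcal S$ contains $0$ and lies in the Frobenius ball of radius four. An $\epsilon$-embedding of $\mathcal S$, translated to fix $0$, therefore preserves inner products within $48\epsilon$. Apply Prop. 5 with $r=1$. ∎

## 5 Binary, periodic and asymmetric features

Step (a) of Prop. 5 relied on the exact feature map being bilinear in $X$. This fails for $\kappa^\pm$ and $\kappa^\circ$. The step also used positivity, which is lost when $\psi'\ne\psi$. We can instead filter out the unwanted degrees, at a logarithmic cost.

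**Theorem 9** (Lower bounds for the three kernels). *Let $0<\delta\le1/2$, $\Lambda_1=\log(1/\delta)$ and $\Lambda_2=\log(n/\delta)$. Let $\iota\in\{1,2\}$ and assume $\delta\Lambda_\iota^3\le c_0$.*

*(i) Suppose that $n\ge3k$, and that $\kappa=\kappa^\pm$, or $\kappa=\kappa^\circ$ with $\omega\ge k^{-1/2}$. Then*
$$
m_\iota(\kappa,\delta)\ge c\min\{(nk)^2,\ \delta^{-2}\Lambda_\iota^{-6}\,nk\}.
$$

*(ii) If $n\ge2k$, then $m_\iota(\bar\kappa^{\rm p},\delta)\ge c\min\{n^2,\ \delta^{-2}\Lambda_\iota^{-6}\,nk\}$.*

The constants do not depend on $\omega$. The proof uses two lemmas. The first adapts the device behind Pisier's logarithmic bound on $K$-convexity constants (see Pisier, 1989, Chap. 2).

**Lemma 10** (Extracting the bilinear part). *Let $u,v$ be bounded Borel functions of $X$ with values in a Hilbert space, and suppose that $u_{11}=A_u\phi$ and $v_{11}=A_v\phi$. Assume that $|\langle u(X),v(Y)\rangle|\le\delta\le1$ for all $X,Y$, and that $\|u\|_2\|v\|_2\le\Gamma$, where $\Gamma\ge2$. Then $A_u^*A_v$ is $C\delta\log^3(\Gamma/\delta)$-small.*

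*Proof.* Let $L=\lceil\log_2(\Gamma/\delta)\rceil$. Bernstein's inequality gives $|q'(0)|\le2L\max_{[-1/2,1/2]}|q|$ for polynomials $q$ of degree at most $L$. By the Hahn–Banach theorem, there is a signed measure $\mu$ on $[-1/2,1/2]$, of total variation at most $2L$, whose moments satisfy $\mu_1=1$ and $\mu_\ell=0$ for all other $0\le\ell\le L$. For $\ell>L$ we have $|\mu_\ell|\le L2^{-L}\le1$.

Let $\mathsf T_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,G)$, with $G$ standard Gaussian. The operator $\mathsf R=\int\mathsf T_\rho\,d\mu(\rho)$ multiplies the component of degree $\ell$ by $\mu_\ell$. Apply $\mathsf R$ to both arguments of $u$ and to the second argument of $v$, and call the results $\tilde u$ and $\tilde v$. Each $\mathsf T_\rho$ is an average, so
$$
|\langle\tilde u(X),\tilde v(Y)\rangle|\le8L^3\delta\quad\text{for all }X,Y.
$$
With $v_{\bullet1}=\sum_\ell v_{\ell1}$, we also have
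$$
\|\tilde u-u_{11}\|_2\le L2^{-L}\|u\|_2,\qquad\|\tilde v-v_{\bullet1}\|_2\le L2^{-L}\|v\|_2,\qquad\|\tilde v\|_2\le\|v\|_2.
$$
Hence, for every coupling,
$$
|\mathbb E\langle u_{11}(X),v_{\bullet1}(Y)\rangle|\le8L^3\delta+2L2^{-L}\Gamma\le10L^3\delta.
$$
In each of the three families of Sec. 2.2, $u_{11}(X)$ is uncorrelated with $v_{\ell1}(Y)$ for $\ell\ne1$. We may therefore replace $v_{\bullet1}$ by $v_{11}$. ∎

The second lemma says that each kernel has a large bilinear part in suitable Gaussian coordinates. Its proof, in App. B, needs no closed form for $\kappa^\pm$.

**Lemma 11** (Bilinear part of the kernels). *In case (i) of Thm. 9, let $r=1$ and $p=k\lfloor(n-k)/2\rfloor$. In case (ii), let $r=k$ and $p=\lfloor n/2\rfloor$. There is a Borel map $X\mapsto P_X\in\mathbb G(k,n)$, invariant under $\mathsf O(r)$ in case (ii), with the following property. For $f(X)=\Phi(P_X)$, the operator $K=A_f^*A_f$ has at least $p^2/2$ eigenvalues greater than or equal to an absolute constant $c_1>0$.*

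*Proof of Thm. 9.* Let $\psi,\psi'$ satisfy (1). We may assume $1\le m\le n^4$. The kernel is uniformly continuous. Composing both maps with a nearest-point map onto a fine finite net makes them Borel and finitely valued, with error at most $2\delta$.

If $\iota=1$, then $\|\psi(P)\|^2\le2$ for all $P$.

If $\iota=2$, we first change coordinates. After reducing $m$ if necessary, the values of $\psi$ span $\mathbb R^m$. Choose $\psi(P_1),\dots,\psi(P_m)$ with determinant of largest modulus. Replace $\psi(P)$ by its coordinates in this basis, which lie in $[-1,1]$ by Cramer's rule. Replace $\psi'(Q)$ by $(\langle\psi(P_j),\psi'(Q)\rangle)_{j\le m}$, whose entries lie in $[-2,2]$. The inner products in (1) are unchanged.

Now set
$$
u(X)=\big(\psi(P_X),\Phi(P_X)\big),\qquad v(X)=\big(\psi'(P_X),-\Phi(P_X)\big).
$$
By (2), Lem. 10 applies with error $2\delta$, and with $\Gamma=3$ if $\iota=1$ or $\Gamma=4n^4$ if $\iota=2$. Thus $E=A_u^*A_v$ is $C\delta\Lambda_\iota^3$-small. The operator $K+E$ involves only the bilinear parts of $\psi(P_X)$ and $\psi'(P_X)$, so it has rank at most $m$. Prop. 4, applied to $K/c_1$ and $E/c_1$, gives both statements. ∎

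## 6 Comparison of feature dimensions

The table compares our lower bounds on $m_1$ with the known constructions, omitting absolute constants. The last two rows assume $n\ge3k$ and $(nk)^{-1/2}\le\delta\le c_0$. Their upper bounds are those of Delogne & Jacques (2026).

| Kernel | Sufficient | Necessary for every feature map |
|---|---|---|
| $\langle P,Q\rangle/k$ | $\min\{n^2,\delta^{-2}nk\}$ | $\min\{n^2,\delta^{-2}nk\}$ |
| $\langle P,Q\rangle$ | $\min\{n^2,\delta^{-2}nk^3\}$ | $\min\{n^2,\delta^{-2}nk^3\}$ |
| $\kappa^\pm$ | $\delta^{-2}nk\log\frac{n^2}{k\delta^2}$ | $\delta^{-2}nk/\log^6(1/\delta)$ |
| $\kappa^\circ$, $\omega\ge k^{-1/2}$ | $\delta^{-2}nk\log\frac{\omega\sqrt k\,n}{\delta}$ | $\delta^{-2}nk/\log^6(1/\delta)$ |

The last column applies equally to structured, deterministic and learned features. It concerns kernel values computed as inner products, and does not restrict sketches with other decoders.

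## 7 Related Works

For linear maps and rank one, the rate in Thm. 6 corresponds to a theorem of Gordon, König & Schütt (1987). They show that, for $n\le m\le n^2/2$, the best rank-$m$ approximation of the identity from the nuclear norm to the operator norm has error of order $\sqrt{n/m}$. Prochno & Strzelecki (2021) survey this result and the related Gelfand and Kolmogorov numbers. Those quantities keep the approximation linear in at least one argument, whereas (1) allows both maps to be arbitrary.

Conway, Hardin & Sloane (1996) describe the isometric embedding of the Grassmannian in dimension $\binom{n+1}2-1$. Iwen, Schmidt & Tavakoli (2021) bound the dimension of non-linear embeddings of manifolds from below using Gaussian widths. Their bounds stay bounded as $\epsilon\to0$, so they do not capture the factor $\epsilon^{-2}$ of Cor. 7.

Alon (2003, 2009) proves that an entrywise $\delta$-perturbation of the $N\times N$ identity has rank at least $c\,\delta^{-2}\log N/\log(1/\delta)$, for $N^{-1/2}\le\delta<1/4$. Mahabadi, Silwal & Wagner (2026) apply this to features for the Gaussian kernel. The same argument applies to $\kappa^\circ$ when the frequency is large enough to make $e^{cnk}$ subspaces pairwise $\delta$-orthogonal, and it then loses fewer logarithms than Thm. 9. For the projection kernel, random $\delta$-orthogonal families have only $\log N$ of order $\delta nk$, which costs a full power of $\delta$.

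Larsen & Nelson (2017) and Alon & Klartag (2017) prove the optimality of the Johnson–Lindenstrauss lemma for non-linear maps, and Jain (2026) proves the matching upper bound in the remaining range. The lower bounds count configurations and conclude that some configuration is hard to embed. They do not address a prescribed set such as $\mathbb G(k,n)$. Cor. 8 names one set that works for all $\epsilon$ at once. However, it yields $\epsilon^{-2}\log N$ only for $\epsilon\ge c(\log N)^{-1/2}$, a narrower range than theirs.

Approximating a near-isometry by a linear map in mean square, as in step (a) of Prop. 5, is close in spirit to Kalton (2003). Thm. 1 extends the inequality of Lust-Piquard & Pisier (1991). The last step of App. A is the comparison of trace and Frobenius norm also used by Alon. The new ingredients are the three couplings and their use with Thms. 1 and 2 to bound the rank.

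## 8 Conclusion

Up to constants, no feature map for the projection kernel has smaller dimension than the better of a Gaussian projection and the identity. Bounded rank-one projections are optimal for their own kernels up to logarithmic factors, in the range stated in Sec. 6. We have not determined whether the logarithms in Thm. 9 are necessary. Our argument also stops at $(nk)^2$ features, because it uses only the bilinear Hermite component. Reaching smaller errors by this method would require a version of Prop. 4 for higher degrees.

## Appendix A. Proof of Prop. 4

Put $m=\operatorname{rank}(K+E)$ and $\varepsilon=\eta p^{3/2}r^{-1/2}$. We may assume $m\le p^2/8$.

*(a) Decomposition of $E$.* For $x,x',y,y'\in\{1,\dots,r\}$, let $Z_{xx'yy'}=1$ if $x=x'$ and $y=y'$, and let it be $0$ otherwise. Regard $E\otimes Z$ as a tensor with the four indices $(s,x),(i,x'),(t,y),(j,y')$. Then
$$
p^2r\,(B_E)_{(s,x),(t,y)}=\sum_{i,x',j,y'}E_{sitj}\,Z_{xx'yy'}\,(X_2)_{ix'}(Y_2)_{jy'}.
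$$
By (5) and Thm. 1, $E\otimes Z=\sum_{\iota=1}^4\mathcal T^\iota$, where each $\mathcal T^\iota$ has nuclear norm at most $C\eta p^2r$ in the corresponding flattening.

Define $T^\iota$ by requiring $\langle T^\iota,W\rangle=r^{-2}\langle\mathcal T^\iota,W\otimes Z\rangle$ for all tensors $W$. Since $\|Z\|_F^2=r^2$, we have $E=\sum_\iota T^\iota$. A flattening of $W\otimes Z$ is the Kronecker product of the flattenings of $W$ and $Z$. The four flattenings of $Z$ have operator norms $\sqrt r$, $\sqrt r$, $r$ and $1$, respectively. Duality gives
$$
\|T^1\|_{*,\,s|itj},\ \|T^2\|_{*,\,sij|t}\le\frac{C\eta p^2}{\sqrt r},\qquad
\|T^3\|_{*,\,si|tj}\le C\eta p^2,\qquad
\|T^4\|_{*,\,sj|it}\le\frac{C\eta p^2}{r}.\tag{9}
$$

*(b) Removal of a few directions.* Let $S=E-T^3$. For contractions $O,O'$, the tensor $(O_{sj}O'_{it})$ has operator norm at most one in the flattening $si|tj$. By (4) and (9), the bilinear form
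$$
u(O,O')=\sum S_{sitj}O_{sj}O'_{it}
$$
therefore has norm at most $C\eta p^2$. Let $\rho_1,\dots,\rho_4$ be the matrices that Thm. 2 associates with it.

Consider the following six subspaces of $\mathbb R^p$:

- for each $\rho_\iota$, the span of its eigenvectors with eigenvalue above $48/p$;
- the span of the left singular vectors of $T^1$, flattened as $s|itj$, with singular value above $48\|T^1\|_{*,\,s|itj}/p$;
- the span of the right singular vectors of $T^2$, flattened as $sij|t$, with singular value above $48\|T^2\|_{*,\,sij|t}/p$.

Each has dimension at most $p/48$. The projector $\Pi$ onto the orthogonal complement of their sum thus has rank at least $7p/8$. Write $T_\Pi$ for the tensor obtained by applying $\Pi$ to all four indices of $T$.

*(c) Frobenius bound on $S_\Pi$.* The projector $\Pi$ annihilates the large singular components of $T^1$ and $T^2$. Applying $\|M\|_F^2\le\|M\|\|M\|_*$ to what remains, and using (9), we get
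$$
\|T^1_\Pi\|_F+\|T^2_\Pi\|_F\le C\varepsilon.
$$
Since $\|\Pi\rho_\iota\Pi\|\le48/p$, Thm. 2 gives
$$
|u(\Pi A\Pi,\Pi B\Pi)|\le C\eta p\,\|A\|_F\|B\|_F\quad\text{for all }A,B.
$$
In other words, $S_\Pi$ has operator norm at most $C\eta p$ in the flattening $sj|it$. Pairing this with the last bound in (9) yields
$$
\|S_\Pi\|_F^2=\langle S_\Pi,T^1_\Pi+T^2_\Pi\rangle+\langle S_\Pi,T^4\rangle\le C\varepsilon\|S_\Pi\|_F+C\varepsilon^2.
$$
Hence $\|S_\Pi\|_F\le C\varepsilon$.

*Final bound.* We now regard all tensors as operators, through the flattening $si|tj$. The projector $\Pi\otimes\Pi$ has rank at least $3p^2/4$. Let $N$ be the orthogonal projector onto the intersection of its range with $\ker(K+E)$, and let $R=\Pi\otimes\Pi-N$. Then $\operatorname{rank}R\le m$ and $\operatorname{rank}N\ge5p^2/8$.

The range of $N$ meets the spectral subspace of $K$ for $[1,\infty)$ in dimension at least $p^2/8$. As $K$ is positive-semidefinite, $\langle K,N\rangle\ge p^2/8$. On the other hand, $\langle K+E,N\rangle=0$. Using (3), (9), $\|R\|\le1$ and $\|R\|_F\le\sqrt m$, we obtain
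$$
\frac{p^2}8\le|\langle E,N\rangle|\le|\langle E,\Pi\otimes\Pi\rangle|+|\langle T^3,R\rangle|+|\langle S_\Pi,R\rangle|\le C\eta p^2+C\varepsilon\sqrt m.
$$
For $\eta\le c_0$, this gives $m\ge cp^4/\varepsilon^2=c\,\eta^{-2}pr$. ∎

## Appendix B. Proof of Lem. 11

Let $G$ be a standard Gaussian $q\times k$ matrix with $q\ge k$, and let $V(G)=G(G^\top G)^{-1/2}$. The maps below may be given a fixed value on the null set where this is undefined. The matrices $V(G)$ and $G^\top G$ are independent. Put $\gamma=\mathbb E\|G\|_*/(k\sqrt q)$. By orthogonal invariance,
$$
\mathbb E[G\mid V(G)]=\gamma\sqrt q\,V(G),\tag{10}
$$
and the component of degree one of $V(G)$ is $\gamma G/\sqrt q$. Moreover,
$$
\tfrac2\pi qk\le(\mathbb E\|G\|_F)^2\le\mathbb E\|G\|_*\,\mathbb E\|G\|\le2\sqrt q\;\mathbb E\|G\|_*,
$$
so $\gamma\ge1/\pi$.

*(a) The projection kernel.* Take $q=p$ and $V_\iota=V(X_\iota)$. Let $P_X$ project onto the range of $\binom{V_1}{V_2}$, in the first $2p$ coordinates. This map is invariant under $\mathsf O(k)$. Its diagonal blocks have no component of degree $(1,1)$. Its off-diagonal blocks are $V_1V_2^\top/2$ and its transpose. The bilinear part of $V_1V_2^\top/\sqrt k$ is $\gamma^2\phi$, so $K=\frac12\gamma^4I$.

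*(b) Coordinates for the two other kernels.* Take $q=\lfloor(n-k)/2\rfloor\ge k$. Reshape $X_1,X_2\in\mathbb R^{qk}$ as $q\times k$ matrices, and put $V_\iota=V(X_\iota)$. For a parameter $0<\tau\le1/20$ and $\sigma=\sqrt{1-2\tau^2}$, define
$$
P_X=UU^\top,\qquad U=\begin{pmatrix}\sigma I_k\\\tau V_1\\\tau V_2\end{pmatrix},
$$
adding a zero row if necessary. Split the probes $a,b$ into corresponding blocks $a_0,a_1,a_2$ and $b_0,b_1,b_2$.

Here $\phi(X)=X_1\otimes X_2/p$, which we view as an element of $\mathbb R^q\otimes\mathbb R^q\otimes\mathbb R^{k\times k}$. If $k\ge2$, let $\mathcal H\subset\mathbb R^{k\times k}$ consist of the traceless symmetric matrices, and put $\nu=1/k$. If $k=1$, let $\mathcal H=\mathbb R$ and $\nu=0$. In both cases $\mathcal W=\mathbb R^q\otimes\mathbb R^q\otimes\mathcal H$ has dimension at least $p^2/2$.

The group $\mathsf O(q)\times\mathsf O(q)\times\mathsf O(k)$ acts by $X_\iota\mapsto R_\iota X_\iota R^\top$. This conjugates $P_X$ by the block-diagonal matrix with blocks $R,R_1,R_2$. Since $\kappa$ is invariant, $K$ commutes with the action. The action on $\mathcal W$ is irreducible, being a product of absolutely irreducible representations of the three factors. The compression of $K$ to $\mathcal W$ is therefore $\lambda I$ for some $\lambda\ge0$. By the min–max principle, it suffices to prove $\lambda\ge c_1$.

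*(c) A test function.* Among square-integrable functions of $(X,a,b)$, consider the subspace of those of the form $\langle W(a,b),X_1\otimes X_2\rangle$, with $W(a,b)$ in the complexification of $\mathcal W$. The projection of $g(a^\top P_Xb)$ onto this subspace has squared norm $\lambda\dim\mathcal W/p^2\le\lambda$.

Let $e=b_0/\|b_0\|$ and $D=ee^\top-\nu I_k$. Then $D\in\mathcal H$ and $\|D\|_F\le1$. Given a function $\chi(a_0,b_0)$ with $\mathbb E|\chi|^2=1$, the function
$$
\zeta=q^{-1}\chi\cdot(X_1^\top a_1)^\top D\,(X_2^\top a_2)
$$
belongs to that subspace, as does its conjugate, and $\|\zeta\|_2\le1$. Hence $\lambda\ge|\mathbb E\,g(a^\top P_Xb)\zeta|^2$.

For $\iota=1,2$, put $\alpha_\iota=V_\iota^\top a_\iota$ and $\beta_\iota=V_\iota^\top b_\iota$. Together with $a_0,b_0$, these are six independent standard Gaussian vectors of $\mathbb R^k$. We have $a^\top P_Xb=\alpha^\top\beta$, where
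$$
\alpha=\sigma a_0+\tau(\alpha_1+\alpha_2),\qquad\beta=\sigma b_0+\tau(\beta_1+\beta_2).
$$
Conditioning on $V_1,V_2,a,b$ and using (10), we find
$$
\lambda\ge\gamma^4|J|^2,\qquad J=\mathbb E\big[g(\alpha^\top\beta)\,\chi\,\alpha_1^\top D\alpha_2\big].
$$
It remains to choose $\tau$ and $\chi$ so that $|J|\ge c$.

*(d) The binary kernel.* Take $\tau=1/20$ and $\chi=a_0^\top e$. Let $t=e^\top\beta/\|\beta\|$. Conditionally on $b_0,\beta_1,\beta_2$, the variable $\xi=\alpha^\top\beta/\|\beta\|$ is standard Gaussian, and $\chi\,\alpha_1^\top D\alpha_2$ is trilinear in $(a_0,\alpha_1,\alpha_2)$. Its conditional expectation given $\xi$ is
$$
\sigma\tau^2\,t(t^2-\nu)\,(\xi^3-3\xi).
$$
Since $\mathbb E[\operatorname{sign}(\xi)(\xi^3-3\xi)]=-\sqrt{2/\pi}$, we get
$$
J=-\sqrt{2/\pi}\;\sigma\tau^2\,\mathbb E[t(t^2-\nu)].
$$

The mean angle between $\beta$ and $b_0$ equals $\arccos\sigma$. Indeed, both quantities are $\pi$ times the probability that an independent random hyperplane separates the two vectors. Thus $\mathbb E(1-t)\le\arccos\sigma\le1/12$. The function $t(t^2-\nu)$ is $3$-Lipschitz on $[-1,1]$ and is at least $1/2$ at $t=1$. Its expectation is therefore at least $1/4$, and $|J|\ge c$.

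*(e) The periodic kernel.* Take $\tau=1/(20\,\omega\sqrt k)\le1/20$ and $\chi=\exp(-\mathrm i\omega\sigma^2a_0^\top b_0)$. Then
$$
g(\alpha^\top\beta)\,\chi=\exp\Big(\mathrm i\omega\tau\big[\sigma a_0^\top(\beta_1+\beta_2)+(\alpha_1+\alpha_2)^\top\beta\big]\Big).
$$
Put $\beta'=(\beta_1+\beta_2)/\sqrt2$. Integrating over $a_0,\alpha_1,\alpha_2$ gives
$$
J=-\frac1{400k}\,\mathbb E\big[\beta^\top D\beta\;e^{-\Xi}\big],\qquad\Xi=\frac{\|\beta\|^2+\sigma^2\|\beta'\|^2}{400k}.
$$
We have
$$
\mathbb E\,\beta^\top D\beta\ge(\sigma^2-\nu)k\ge\Big(\frac12-\frac2{400}\Big)k.
$$
Both $\beta$ and $\beta'$ are standard Gaussian, so their norms have fourth moments at most $3k^2$. The factor $e^{-\Xi}$ therefore changes this expectation by at most $\mathbb E[\|\beta\|^2\Xi]\le6k/400$. It follows that $|J|\ge1/1600$. ∎
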